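\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\loc}{\mathit{loc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{step}{Step}

\title{Certifying Learned Auctions in Polynomial Time:\\ Generalization Bounds from Local Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

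\begin{document}
\maketitle

\begin{abstract}
Neural networks can be trained to represent auctions with high revenue and low regret. The generalization bound of D\"utting et al.\ supports this approach, but to apply it one must find each bidder's globally optimal misreport, which can take exponentially many evaluations of the auction. In this work, we remove this requirement for log-concave value distributions, with any number of bidders and items. We attach to an arbitrary auction a randomized, polynomial-time filter that may decline a bid. The expected ex post regret of the filtered auction, against \emph{all} misreports, is at most twice the probability of declining a truthful bid, plus an arbitrarily small term. This probability is small whenever the original auction resists \emph{nearby} misreports on average. We obtain generalization bounds for revenue and regret that can be evaluated in polynomial time. We also show that some change to the auction, and some assumption on the distribution, are both necessary.
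\end{abstract}

\section{Introduction}

Revenue-optimal auctions for several bidders and several items are known only in special cases. \citet{DFNPR} proposed to learn them. Their RegretNet represents an auction by a neural network and maximizes revenue on sampled valuations, subject to small \emph{ex post regret}, the most that a bidder can gain by misreporting. Their main theorem bounds expected revenue and expected regret in terms of the empirical counterparts and a covering number.

Empirical revenue is an average of network outputs. Empirical regret is an average of global maxima of non-concave functions. In practice these maxima are estimated by gradient ascent, which gives a lower bound, whereas the theorem needs an upper bound. The difference can matter. \citet{You26} reproduce the regret reported for RegretNet, but for a later architecture they find regret more than an order of magnitude above the reported value. More samples do not help, since a profitable misreport can hide in a set that no sample will ever hit.

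\subsection{Our Contribution}

We give a generalization bound that needs no search for optimal misreports (Theorem~\ref{thm:main}). It applies to additive and unit-demand bidders with known log-concave value distributions, and allows correlation across items. This covers the distributions in the main experiments of \citet{DFNPR}. The auction is a black box, and need not be continuous.

The bound concerns a filtered version of the auction. The filter runs random walks from each submitted bid. It either keeps the bidder's allocation and payment or sets both to zero. Relative to the earlier bound, there are three gains.
\begin{enumerate}
\item \emph{The bound can be computed.} Empirical regret is replaced by the rate at which the filter declines the sampled bids. The conclusion still concerns all misreports, including those chosen with unlimited computation and full knowledge of how the filter works.
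\item \emph{Local incentives suffice.} The rate of declined bids is controlled by the average gain from misreports in a small ball around the truth, with a factor that is polynomial in the number of items. For a smooth network, it is enough that truthful bidding approximately meets the first- and second-order optimality conditions at the samples.
\item \emph{The sampling error for regret is of order $1/L$} in the sample size $L$, in place of $1/\sqrt L$, at the cost of a multiplicative factor. This last step is a standard use of Chernoff bounds.
\end{enumerate}

The main technical result is Theorem~\ref{thm:walk}. It gives a condition on a \emph{single} report, checkable in polynomial time, such that a typical bidder gains little from the entire set of reports that meet it. Knowing that the auction is close to some truthful auction on most bids would not be enough, because a strategic bidder will look for the exceptions.

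\subsection{Discussion}

The theorem of \citet{DFNPR} holds for every distribution and for the unmodified auction. Ours does not, and Proposition~\ref{prop:limits} explains why. Without modification, certifying regret takes exponentially many evaluations even for uniform values. Without an assumption on the distribution, no black-box modification achieves our guarantee from subexponentially many samples.

Our polynomials have large degree, and we make no claim that the filter is practical in its present form. As with RegretNet, the incentive guarantee is small expected ex post regret, not exact incentive compatibility.

\subsection{Further Related Work}

Later generalization bounds for learned auctions, such as that of \citet{Duan22}, keep the exact maximum over misreports. \citet{Curry20} bound this maximum by integer programming. \citet{BSV19} estimate interim and ex ante incentives through covers of the type space, whose size can be exponential in the dimension. \citet{GemNet} obtain exactly truthful menu-based auctions by solving integer programs over a grid. \citet{Lotan24} also decline some outcomes of a learned auction, using a regret predictor whose calibration takes regret values as input. To our knowledge, none of this work gives a guarantee for general auctions in time polynomial in the number of items.

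\citet{Carroll12} and \citet{AK14} show that local incentive constraints imply global ones on convex type spaces. They need the constraints at every type, whereas we have them only approximately and on average. Filters that enforce a property one query at a time originate with \citet{ACCL08} and \citet{SS10}.

Our walk is a Metropolis version of the mirror-Langevin diffusion \citep{ZPFP20}, and resembles the Dikin walk \citep{KN12}. Its analysis builds on \citet{AC21}, who prove contraction of a Bregman transport cost for a convex mirror map, and on the Jacobian argument of \citet{CE02}. Our mirror map is the bidder's utility, which need not be convex. The cost can then be negative, and we show that a substantially negative cost forces the walk to find a point of non-convexity.

\subsection{Organization}

Section~\ref{sec:problem} sets up the problem and states the generalization bounds and their limits. Section~\ref{sec:filter} describes the filter and specializes the bounds to RegretNet. Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

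\section{Certification as a Learning Problem}\label{sec:problem}

\subsection{Preliminaries}

There are $n$ bidders and $m$ items. Bidder $i$ has a type $v_i$ in a closed convex set $V_i\subseteq[0,1]^m$, drawn from $F_i$ independently of the other bidders. An auction with parameters $w$ maps bids $b\in V=\prod_iV_i$ to allocation probabilities $g^w_i(b)\in[0,1]^m$ and payments $p^w_i(b)\ge0$. No item is over-allocated, and a unit-demand bidder receives at most one item. Utility is therefore
\[
u_i^w(v_i;b)=v_i\cdot g^w_i(b)-p^w_i(b).
\]
As in \citet{DFNPR}, every bundle is worth at most $1$, and auctions are individually rational (IR): $u_i^w(v_i;(v_i,b_{-i}))\ge0$. Utilities thus lie in $[-1,1]$, payments lie in $[0,1]$, and revenue is at most $\min\{n,m\}$. Rules are Borel measurable, and $|\cdot|$ is the Euclidean norm. Expected revenue and expected ex post regret are
\[
\rev(w)=\E\sum_ip_i^w(v),\qquad
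\rgt_i(w)=\E\Big[\sup_{b_i\in V_i}u_i^w(v_i;(b_i,v_{-i}))-u_i^w(v_i;v)\Big].
\]
A hat denotes the same quantity averaged over $L$ independent sampled profiles. For a class $\M$ of auctions, $\cN_\infty(\M,\epsilon)$ is its covering number at radius $\epsilon$ in the $\ell_{\infty,1}$ distance $\sup_v\big(\sum_{i,j}|g_{ij}(v)-g'_{ij}(v)|+\sum_i|p_i(v)-p'_i(v)|\big)$.

\begin{thm}[\citealp{DFNPR}, Theorem 2.2]\label{thm:old}
With probability at least $1-\delta$, every $w\in\M$ satisfies
\[
\rev(w)\ge\widehat{\rev}(w)-O(n\Delta^0_L),\qquad
\frac1n\sum_i\rgt_i(w)\le\frac1n\sum_i\widehat{\rgt}_i(w)+O(\Delta^0_L),
\]
where $\Delta^0_L=\inf_{\epsilon>0}\big\{\epsilon+\sqrt{\log(\cN_\infty(\M,\epsilon)/\delta)/L}\big\}$.
\end{thm}

We fix an accuracy $0<\eta\le1/20$ and a scale $\Lambda\ge1$.

\begin{definition}
$F_i$ is \emph{$(\Lambda,\eta)$-admissible} if there is a compact convex set $\Omega_i\subseteq V_i$ that contains a ball of radius $1/\Lambda$ and has $F_i(\Omega_i)\ge1-\eta$, and on which $F_i$ has density proportional to $e^{-\theta_i}$, for a convex $\Lambda$-Lipschitz function $\theta_i:\R^m\to\R$.
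\end{definition}

\begin{lem}\label{lem:admissible}
Every log-concave distribution on $V_i$ with covariance at least $\varsigma^2I$, where $\varsigma>0$, is $(\Lambda,\eta)$-admissible for some $\Lambda\le\mathrm{poly}(m,1/\varsigma,1/\eta)$.
\end{lem}

Let $x_i^0$ be the center of the ball, and let $\gamma_i(x)=\inf\{t>0:x-x_i^0\in t(\Omega_i-x_i^0)\}$ be the gauge of $\Omega_i$. It is convex and $\Lambda$-Lipschitz. The auctioneer knows $F_i$, in the sense of being able to evaluate $\theta_i$ and $\gamma_i$. Running time counts these evaluations, evaluations of the auction, random draws, and operations of real linear algebra.

\subsection{Local Regret and Filters}

\begin{definition}[Local regret]
Let $\loc_i(w)=\E\,r_i^w(v)$, where
\[
r_i^w(v)=\sup_{b_i\in V_i,\ |b_i-v_i|\le1/\Lambda}
\Big\{u_i^w(v_i;(b_i,v_{-i}))-u_i^w(v_i;v)-\Lambda|b_i-v_i|^3\Big\}\in[0,1].
\]
\end{definition}

Local regret never exceeds regret. The cubic discount lets us bound it by derivatives. Suppose that the third derivative of utility in the bid has norm at most $6\Lambda$. Taylor's theorem then gives
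\[
r_i^w(v)\le\frac{|\nabla_{b_i}u_i^w|}{\Lambda}+\frac{\lambda_{\max}(\nabla^2_{b_i}u_i^w)_+}{2\Lambda^2},
\]
with both derivatives taken at the truthful bid.

A \emph{filter} accepts bidder $i$ at bid profile $b$ with some probability $q_i^w(b)$. An accepted bidder gets her outcome under $w$, and a declined bidder gets nothing and pays nothing. The \emph{filtered auction} $\bar w$ has rules $q_i^wg_i^w$ and $q_i^wp_i^w$, so it is feasible and IR. Its regret $\rgt_i(\bar w)$ includes any gain from manipulating $q_i^w$. The \emph{rejection rate} is $\rej_i(w)=\E[1-q_i^w(v)]$.

\subsection{Generalization Bounds}

\begin{thm}\label{thm:main}
There are absolute constants $c,C$ for which the following holds with $P=(m\Lambda/\eta)^c$. Let each $F_i$ be $(\Lambda,\eta)$-admissible. The filter of Section~\ref{sec:filter} runs in time $P$ per bidder. For any class $\M$ of IR auctions and any $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample, every $w\in\M$ satisfies
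\begin{align*}
\rgt_i(\bar w)&\le C\,\varepsilon_i(w)\qquad\text{for every bidder }i,\\
\rev(\bar w)&\ge\widehat{\rev}(w)-C\sum_i\varepsilon_i(w)-C\min\{n,m\}\sqrt{\Delta_L},
\end{align*}
where
\[
\varepsilon_i(w)=\eta+\min\Big\{\widehat{\rej}_i(w)+\Delta_L,\ \ P\big(\widehat{\loc}_i(w)+\Delta_L\big)\Big\},\qquad
\Delta_L=\frac1L\log\frac{2n\,\cN_\infty(\M,\eta/P)}{\delta}.
\]
\end{thm}

The first term in the minimum is the certificate. After training, run the filter once at each sample with fresh randomness. By a Chernoff bound, with probability $1-\delta$ each $\widehat{\rej}_i(w)$ is at most twice the observed fraction of declined bids plus $O(\log(2n/\delta)/L)$. The second term shows that it suffices to train against local misreports. Since $\widehat{\loc}_i\le\widehat{\rgt}_i$, it also shows that filtering preserves the guarantee of Theorem~\ref{thm:old} up to a polynomial factor and the additive term $\eta$.

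Both departures from Theorem~\ref{thm:old} are needed, already for one additive bidder.

\begin{prop}\label{prop:limits}
There is an absolute constant $c'>0$ such that the following hold for all large $m$ and all $\Lambda>8m$.

(a) Let values be uniform on $[0,1/m]^m$. Some IR auctions have local regret at most $2^{-m}$ and regret at least $1/4$. Distinguishing them from an auction with zero regret, with success probability $2/3$, takes at least $2^m/3$ evaluations.

(b) Consider a procedure that turns IR auctions into IR auctions, using at most $2^{c'm}$ samples from an otherwise unknown distribution and finitely many evaluations per bid. Suppose that it loses at most $1/20$ in expected revenue on every input with zero regret. Then on some input with zero local regret, its output has expected regret at least $1/10$.
\end{prop}

\section{The Filter}\label{sec:filter}

Fix an auction, a bidder, and the bids of the others, and drop them from the notation. A report $b$ gives type $y$ the utility $\ell_b(y)=y\cdot g(b)-p(b)$, and truthful utility is $u(y)=\ell_y(y)\in[0,1]$. Incentive compatibility means that $u$ is convex and that $\ell_b$ supports it at $b$ \citep{Rochet87}. The filter checks a smoothed form of this condition.

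\subsection{The Random Walk}

Throughout, $\xi$ is a standard Gaussian vector in $\R^m$, and $f_\sigma(x)=\E f(x+\sigma\xi)$ for a function $f$. Let $\Omega_t=\{\gamma\le t\}$ and $\clip(t)=\min\{1,\max\{0,t\}\}$. For large absolute constants $c_1,c_2$, set
\[
\alpha=\frac\eta m,\quad\kappa=\frac\eta{m\Lambda},\quad Q=\kappa^{-c_1},\quad\sigma=Q^{-2},\quad h=Q^{-c_2},\quad T=\lceil h^{-3}\rceil,\quad J=\Big\lceil\frac1{\eta\sqrt h}\Big\rceil.
\]
Define a smoothed utility and a smoothed potential by
\[
U=(u\1_\Omega)_\sigma+\frac\alpha2|\cdot|^2,\qquad
\Theta=\big(\theta+Q(\gamma-1+2\kappa)_+\big)_\sigma+\frac\alpha2|\cdot|^2+\text{const}.
\]
The constant makes $\mu=e^{-\Theta}\1_\Omega$ a probability density, and is never computed. Let $H=\nabla^2U$ and $H^+=H+(\alpha/8-\lambda_{\min}(H))_+I$.

From $x\in\Omega$, the walk proposes a point $x'$ from the Gaussian density $k(x,\cdot)$ with mean $x$ and covariance $h^2H^+(x)^{-1}$. It moves there with probability
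\begin{equation}\label{eq:metropolis}
\min\Big\{1,\frac{\mu(x')k(x',x)}{\mu(x)k(x,x')}\Big\},
\end{equation}
and otherwise stays at $x$. By detailed balance, $\mu$ is stationary.

\subsection{The Acceptance Rule}

A report $b$ is accepted if it lies in $\Omega$ and passes both of the following tests.
\begin{enumerate}
\item \emph{Tangency.} Pass with probability $\clip(3-\gap(b)/\eta)$, where
\[
\gap(b)=|u(b)-U(b)|+\sqrt m\,|g(b)-\nabla U(b)|.
\]
\item \emph{Curvature.} Run $J$ independent walks of $T$ steps from $b$. At each time $0,\dots,T$ of each walk, with current point $x$, toss a coin with success probability
\[
\1\{x\in\Omega_{1-\kappa}\}\cdot\clip\big(4\lambda_{\min}(H(x))/\alpha-1\big).
\]
Pass if all tosses succeed.
\end{enumerate}
Call this the \emph{ideal} filter, and write $q^\circ(b)$ for its acceptance probability. The actual filter replaces each Gaussian average by a Monte Carlo estimate (Lemma~\ref{lem:implement}).

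\begin{thm}\label{thm:filter}
Let $F_i$ be $(\Lambda,\eta)$-admissible. The filter runs in time $P=(m\Lambda/\eta)^{O(1)}$, and every IR auction $w$ satisfies
\[
\text{(a)}\ \ \rgt_i(\bar w)\le2\,\rej_i(w)+O(\eta),\qquad\qquad
\text{(b)}\ \ \rej_i(w)\le P\cdot\loc_i(w)+O(\eta).
\]
\end{thm}

Each quantity here is the mean of a function with values in $[0,1]$. So if the true distribution is only within total variation distance $\epsilon$ of the admissible one used by the filter, (a) and (b) hold with additional terms $3\epsilon$ and $(P+1)\epsilon$.

Part (a) rests on the next theorem. Let
\[
\G=\{x\in\Omega_{1-\kappa}:H(x)\succeq\tfrac\alpha4I\},\qquad
\Gamma(x,y)=U(x)+\nabla U(x)\cdot(y-x)-U(y).
\]
Thus $\Gamma(x,y)$ is the smoothed gain of type $y$ from reporting $x$. Call $x$ \emph{safe} if the walk from $x$ lies in $\G$ at all times $0,\dots,T$ with probability at least $1-\sqrt h$.

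\begin{thm}\label{thm:walk}
If a safe point exists, then $\E_{Y\sim\mu}\big[\sup_{x\text{ safe}}\Gamma(x,Y)\big]\le\eta$.
\end{thm}

In outline, let each type choose its best safe report, and let all these reports walk. After each step, match reports to types again so as to maximize the average gain. While the walks stay in $\G$, this gain grows geometrically, up to a small error. Since it is bounded, it must have been small at the start.

\subsection{Covering Number Bounds}

Consider RegretNet with $R$ hidden layers of $K$ nodes, $d$ parameters, and weight norm at most $W$, where $W\ge2$. In the proof of their Theorem 3.1, \citet{DFNPR} show that $\log\cN_\infty(\M,\epsilon)=O(Rd\log(W\max\{K,mn\}/\epsilon))$ for additive and unit-demand bidders. In Theorem~\ref{thm:main}, this gives
\[
\Delta_L=O\Big(\frac{Rd\log(WKmn\Lambda/\eta)+\log(1/\delta)}L\Big).
\]
Hence $\widetilde O(Rd/\eta)$ samples and polynomial time suffice to certify regret $O(\eta)$, after filtering, for any network whose empirical rejection rate is at most $\eta$.

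\section{Conclusion}\label{sec:conclusion}

For log-concave values, a learned auction can be given a guarantee against all misreports without ever searching for the best one. Three questions remain. Can the exponents be reduced to a practical level? Can log-concavity be replaced by independence across items? Can the filter be run from samples alone when the distribution is log-concave and correlated?

\begin{thebibliography}{99}\small
\bibitem[Ahn and Chewi(2021)]{AC21} K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. \emph{NeurIPS}, 2021.
\bibitem[Ailon et~al.(2008)]{ACCL08} N.~Ailon, B.~Chazelle, S.~Comandur, and D.~Liu. Property-preserving data reconstruction. \emph{Algorithmica}, 51, 2008.
\bibitem[Archer and Kleinberg(2014)]{AK14} A.~Archer and R.~Kleinberg. Truthful germs are contagious: A local-to-global characterization of truthfulness. \emph{Games Econ.\ Behav.}, 86, 2014.
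\bibitem[Balcan et~al.(2019)]{BSV19} M.-F.~Balcan, T.~Sandholm, and E.~Vitercik. Estimating approximate incentive compatibility. \emph{EC}, 2019.
\bibitem[Carroll(2012)]{Carroll12} G.~Carroll. When are local incentive constraints sufficient? \emph{Econometrica}, 80, 2012.
\bibitem[Cordero-Erausquin(2002)]{CE02} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch.\ Ration.\ Mech.\ Anal.}, 161, 2002.
\bibitem[Curry et~al.(2020)]{Curry20} M.~Curry, P.-Y.~Chiang, T.~Goldstein, and J.~Dickerson. Certifying strategyproof auction networks. \emph{NeurIPS}, 2020.
\bibitem[Duan et~al.(2022)]{Duan22} Z.~Duan, J.~Tang, Y.~Yin, Z.~Feng, X.~Yan, M.~Zaheer, and X.~Deng. A context-integrated transformer-based neural network for auction design. \emph{ICML}, 2022.
\bibitem[Dughmi et~al.(2014)]{DHN14} S.~Dughmi, L.~Han, and N.~Nisan. Sampling and representation complexity of revenue maximization. \emph{WINE}, 2014.
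\bibitem[D\"utting et~al.(2022)]{DFNPR} P.~D\"utting, Z.~Feng, H.~Narasimhan, D.~C.~Parkes, and S.~S.~Ravindranath. Optimal auctions through deep learning: Advances in differentiable economics. arXiv:1706.03459, version of October 2022 (first posted 2017).
\bibitem[Evans and Gariepy(1992)]{EG92} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Kannan and Narayanan(2012)]{KN12} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math.\ Oper.\ Res.}, 37, 2012.
\bibitem[Lotan et~al.(2024)]{Lotan24} R.~M.~Lotan, I.~Talgam-Cohen, and Y.~Romano. Statistically truthful auctions via acceptance rule. arXiv:2405.12016, 2024.
\bibitem[Lov\'asz and Vempala(2007)]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct.\ Algorithms}, 30, 2007.
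\bibitem[McCann(1997)]{McCann97} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv.\ Math.}, 128, 1997.
\bibitem[Rochet(1987)]{Rochet87} J.-C.~Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J.\ Math.\ Econ.}, 16, 1987.
\bibitem[Saks and Seshadhri(2010)]{SS10} M.~Saks and C.~Seshadhri. Local monotonicity reconstruction. \emph{SIAM J.\ Comput.}, 39, 2010.
\bibitem[Villani(2003)]{Villani03} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem[Wang et~al.(2024)]{GemNet} T.~Wang, Y.~Jiang, and D.~C.~Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. \emph{EC}, 2024.
\bibitem[You et~al.(2026)]{You26} S.~You, Z.~Zhuang, K.~Wang, and Z.~Wang. Bridging the gap between estimated and true regret towards reliable regret estimation in deep learning based mechanism design. arXiv:2601.13489, 2026.
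\bibitem[Zhang et~al.(2020)]{ZPFP20} K.~S.~Zhang, G.~Peyr\'e, J.~Fadili, and M.~Pereyra. Wasserstein control of mirror Langevin Monte Carlo. \emph{COLT}, 2020.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

The notation $O(\cdot)$ hides absolute constants. The notation $O_Q(\cdot)$ hides a factor of at most $Q^a$, where $a$ is absolute and does not depend on $c_1$ or $c_2$. In particular, $m$, $\Lambda$, $1/\alpha$, $1/\kappa$ and $1/\sigma$ are $O_Q(1)$. We fix $c_2$ in Appendix~\ref{app:walk}, where only $c_1\ge1$ is used. We then fix $c_1$ in Appendix~\ref{app:filter}.

For a unit vector $e$, differentiating the Gaussian kernel and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:hermite}
|\partial_e^kf_\sigma(x)|\le\sqrt{k!}\;\sigma^{-k}\big(\E f(x+\sigma\xi)^2\big)^{1/2}.
\end{equation}
So the derivatives of $U$ of orders two to four are $O_Q(1)$ everywhere, and
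\begin{equation}\label{eq:gamma}
\Gamma(x,y)\le\sigma^{-2}|y-x|^2.
\end{equation}
The function $\Theta$ is $\alpha$-strongly convex. Its smoothed term comes from a $2Q\Lambda$-Lipschitz function, so $\nabla^2\Theta=O_Q(1)$. On $\Omega$, the quantities $U$, $\nabla U$, $\nabla\Theta$ and $\Gamma$ are also $O_Q(1)$.

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

\subsubsection{Definitions}

Put $s=h^2/2$ and $\pi(x)=x\cdot\nabla U(x)-U(x)$, so that $\Gamma(x,y)=y\cdot\nabla U(x)-\pi(x)-U(y)$. For a square-integrable random vector $Z$, let $\Cor(Z)$ be the maximum of $\E[Y\cdot Z]$ over couplings with $Y\sim\mu$. For a random point $X\in\Omega$, let
\[
\Phi(X)=\Cor(\nabla U(X))-\E\pi(X)-\E_\mu U.
\]
This is the maximum of $\E\,\Gamma(X,Y)$ over couplings with $Y\sim\mu$. In particular, $\Phi(X)=O_Q(1)$.

\subsubsection{Auxiliary Results}

We use three standard facts. The Hessian of a convex function is understood in the almost-everywhere sense of Alexandrov.
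\begin{enumerate}
\item[(T1)] We have $\Cor(Z)=\inf_f\{\E_\mu f+\E f^*(Z)\}$, over continuous $f$ on $\Omega$. Here $f^*(z)=\max_{y\in\Omega}\{y\cdot z-f(y)\}$ is convex and $\sqrt m$-Lipschitz. An optimal coupling exists, and it satisfies $Y\in\partial\varphi(Z)$ almost surely for some convex Lipschitz $\varphi$ \citep[Chapters 1 and 2]{Villani03}.
\item[(T2)] If $\varphi$ is convex and $\nabla\varphi$ pushes an integrable density $\omega$ to a density $\omega'$, then $\omega(z)=\omega'(\nabla\varphi(z))\det\nabla^2\varphi(z)$ for $\omega$-almost every $z$ \citep[Theorem 4.4]{McCann97}.
\item[(T3)] The distributional Hessian of a convex function is a positive semidefinite measure whose absolutely continuous part is the Alexandrov Hessian \citep[Sections 6.3 and 6.4]{EG92}. Integrating by parts, $\E[\xi\cdot\nabla f(\xi)]\ge\E\tr\nabla^2f(\xi)$ for convex Lipschitz $f$.
\end{enumerate}

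Let $r_0=\alpha\sigma^3/20$. For $x\in\G$, the ball $B(x,r_0)$ lies in the interior of $\Omega$, because $r_0<\kappa/\Lambda$. By \eqref{eq:hermite}, on this ball we have $H\succeq\frac\alpha8I$, and hence $H^+=H$.

\subsubsection{Growth of the Gain}

The proof has four steps. We compute the mean effect of one move, compare the move with a Gaussian one, show that the Gaussian move increases $\Phi$, and iterate.

\begin{step}\label{step:mean}
Let $X'$ be one step of the walk from $x\in\G$. Then
\begin{align}
\E\nabla U(X')&=\nabla U(x)-s\nabla\Theta(x)+O_Q(h^3),\label{eq:drift}\\
\E\pi(X')&=\pi(x)+s\big(m-x\cdot\nabla\Theta(x)\big)+O_Q(h^3).\label{eq:price}
\end{align}
\end{step}

\begin{proof}
Write $A=H(x)^{-1/2}$, $D=\nabla^3U(x)$, $\tau=\sum_jD[Ae_j,Ae_j,\cdot\,]$ and $\langle\xi\rangle=1+|\xi|$. The proposal is $x'=x+hA\xi$. If $|x'-x|\le r_0$, the logarithm of the ratio in \eqref{eq:metropolis} is
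\[
\Theta(x)-\Theta(x')+\tfrac12\log\frac{\det H(x')}{\det H(x)}-\tfrac12(A\xi)^\top\big(H(x')-H(x)\big)A\xi
=h\beta(\xi)+O_Q(h^2\langle\xi\rangle^4),
\]
where $\beta(\xi)=(\tau/2-\nabla\Theta(x))\cdot A\xi-\frac12D[A\xi,A\xi,A\xi]$. With $\beta_-=\max\{-\beta,0\}$, the probability of moving is therefore
\begin{equation}\label{eq:accept}
a(\xi)=1-h\beta_-(\xi)+O_Q(h^2\langle\xi\rangle^6).
\end{equation}
If $|x'-x|>r_0$, then $1=O_Q(h|\xi|)$, and \eqref{eq:accept} holds trivially.

Gaussian integration by parts gives $\E[\xi D[A\xi,A\xi,A\xi]]=3A\tau$, so $\E[\xi\beta]=-A(\nabla\Theta(x)+\tau)$. Since $\beta$ is odd, $\E[\xi\beta_-]=-\frac12\E[\xi\beta]$. Thus
\[
\E[a(\xi)\xi]=-\tfrac h2A(\nabla\Theta(x)+\tau)+O_Q(h^2).
\]
Now multiply the expansion
\begin{equation}\label{eq:taylor}
\nabla U(x')-\nabla U(x)=hA^{-1}\xi+sD[A\xi,A\xi,\cdot\,]+O_Q(h^3|\xi|^3)
\end{equation}
by $a(\xi)$ and take expectations. The two terms in $\tau$ cancel, which gives \eqref{eq:drift}. For \eqref{eq:price}, do the same with
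\[
\pi(x')-\pi(x)=x\cdot(\nabla U(x')-\nabla U(x))-\Gamma(x',x),\qquad
-\Gamma(x',x)=s|\xi|^2+O_Q(h^3|\xi|^3).\qedhere
\]
\end{proof}

\begin{step}\label{step:compare}
Let $x$ and $X'$ be as above, and let $z=\nabla U(x)$. For every convex $\sqrt m$-Lipschitz function $\varphi$,
\[
\E\varphi(\nabla U(X'))\ge\sqrt h\,\varphi(z)+(1-\sqrt h)\,\E\varphi\big(z-s\nabla\Theta(x)+hH(x)^{1/2}\xi\big)-O_Q(h^{5/2}).
\]
\end{step}

\begin{proof}
For affine $\varphi$, the claim follows from \eqref{eq:drift}. After subtracting a supporting affine function, we may assume that $\varphi\ge0$, that $\varphi(z)=0$, and that $\varphi$ is $2\sqrt m$-Lipschitz. Let
\[
G(\xi)=\varphi\big(z-s\nabla\Theta(x)+hH(x)^{1/2}\xi\big).
\]
Then $G$ is convex and $0\le G(\xi)\le O_Q(h\langle\xi\rangle)$. By \eqref{eq:taylor}, $\varphi(\nabla U(x'))=G(\xi+\zeta)$ with $\zeta=O_Q(h\langle\xi\rangle^2)$. Convexity and \eqref{eq:accept} give, almost surely,
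\[
a(\xi)\,G(\xi+\zeta)\ge G(\xi)-O_Q(h)\langle\xi\rangle^6\big(G(\xi)+|\nabla G(\xi)|\big).
\]
Since $G$ is convex and non-negative, $|\partial_jG(\xi)|\le G(\xi+e_j)+G(\xi-e_j)$. Shifting the Gaussian by $\pm e_j$ multiplies its density by $e^{\pm\xi_j-1/2}$. So, with $\chi(\xi)=(2+|\xi|)^6(1+2\sum_j\cosh\xi_j)$,
\[
\E\big[\langle\xi\rangle^6(G+|\nabla G|)\big]\le\E[\chi G]\le(\E G)^{1/2}(\E[\chi^2G])^{1/2}=O_Q\big(\sqrt{h\,\E G}\big).
\]
By the arithmetic-geometric mean inequality,
\[
\E\varphi(\nabla U(X'))\ge\E G-O_Q\big(h^{3/2}\sqrt{\E G}\big)\ge(1-\sqrt h)\,\E G-O_Q(h^{5/2}).\qedhere
\]
\end{proof}

\begin{step}\label{step:growth}
Let $X\in\Omega$ be random, with $\PP(X\notin\G)\le\sqrt h$. Let $X'$ be one step of the walk from $X$ if $X\in\G$, and let $X'=X$ otherwise. Then, with $\lambda=\alpha\sigma^2/2$,
\[
\Phi(X')\ge\Phi(X)+s\big(\lambda\Phi(X)-O_Q(\sqrt h)\big).
\]
\end{step}

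\begin{proof}
Take $\xi$ and a Bernoulli variable $B$ of mean $1-\sqrt h$, independent of each other and of $X$. Put $I=B\,\1\{X\in\G\}$. For $0\le t\le s$, let
\[
Z_t=\nabla U(X)+I\big(\sqrt{2t}\,H(X)^{1/2}\xi-t\nabla\Theta(X)\big),
\]
where the second term is zero if $I=0$. Step~\ref{step:compare} and the duality in (T1) give
\begin{equation}\label{eq:cor}
\Cor(\nabla U(X'))\ge\Cor(Z_s)-O_Q(h^{5/2}).
\end{equation}

\emph{The derivative of $\Cor(Z_t)$.} This function is Lipschitz in $\sqrt t$, so it is absolutely continuous on $[0,s]$. Fix $t\in(0,s)$ at which it is differentiable. Take $Y$ and $\varphi$ from (T1) for $Z_t$, with $Y$ defined jointly with $(X,I,\xi)$. The function $t'\mapsto\Cor(Z_{t'})-\E[Y\cdot Z_{t'}]$ is non-negative and vanishes at $t$. Hence
\[
\frac d{dt}\Cor(Z_t)=\E\Big[I\,Y\cdot\Big(\frac{H(X)^{1/2}\xi}{\sqrt{2t}}-\nabla\Theta(X)\Big)\Big].
\]
Given $X$ and $I=1$, the vector $Z_t$ is a non-degenerate Gaussian, so $Y=\nabla\varphi(Z_t)$ almost surely. Applying (T3) to $\xi\mapsto\varphi(Z_t)$ gives
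\begin{equation}\label{eq:derivative}
\frac d{dt}\Cor(Z_t)\ge\E\Big[I\Big(\tr\big(H(X)\nabla^2\varphi(Z_t)\big)-Y\cdot\nabla\Theta(X)\Big)\Big].
\end{equation}
The trace is non-negative when $I=1$. We bound it more sharply on the event $\mathcal E=\{I=1,\ |\xi|\le h^{-1/2}\}$, which has probability $1-O_Q(\sqrt h)$.

\emph{The determinant of $\nabla^2\varphi$.} Let $\omega$ be the density of the measure $\PP(\mathcal E,\,Z_t\in\cdot\,)$. Its image under $\nabla\varphi$ is $\PP(\mathcal E,\,Y\in\cdot\,)$, which is at most $\mu$. By (T2), almost surely on $\mathcal E$,
\begin{equation}\label{eq:det1}
\log\det\nabla^2\varphi(Z_t)\ge\log\omega(Z_t)+\Theta(Y).
\end{equation}

\emph{The determinant of $H$.} The map $\nabla U$ need not be injective, so we sum over preimages. Let $\mathcal O$ be the set of interior points of $\Omega$ at which $H\succ0$, and put
\[
\nu(z)=\sum_{x\in\mathcal O:\ \nabla U(x)=z}\frac{e^{-\Theta(x)}}{\det H(x)}.
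\]
By the area formula, $\int\nu=\mu(\mathcal O)\le1$. On $\mathcal E$ we have $|Z_t-\nabla U(X)|=O_Q(\sqrt h)$. Let $\tilde X$ minimize $U(x)-Z_t\cdot x$ over $B(X,r_0)$. Strong convexity on this ball gives
\[
|\tilde X-X|\le16|Z_t-\nabla U(X)|/\alpha=O_Q(\sqrt h),
\]
which is below $r_0$ if $c_2$ is large. So $\nabla U(\tilde X)=Z_t$, and $\tilde X$ contributes to $\nu(Z_t)$. Both $\Theta$ and $\log\det H$ are $O_Q(1)$-Lipschitz on the ball. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:det2}
\log\det H(X)\ge-\log\nu(Z_t)-\Theta(X)-O_Q(\sqrt h).
\end{equation}

\emph{Combining the bounds.} A product $M$ of two positive definite matrices has positive eigenvalues, so $\tr M\ge m+\log\det M$. By \eqref{eq:det1}, \eqref{eq:det2} and $\log(\omega/\nu)\ge1-\nu/\omega$, on $\mathcal E$ we have
\[
\tr\big(H(X)\nabla^2\varphi(Z_t)\big)\ge m+\Theta(Y)-\Theta(X)+1-\frac{\nu(Z_t)}{\omega(Z_t)}-O_Q(\sqrt h).
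\]
Also $\E[\1_{\mathcal E}\,\nu(Z_t)/\omega(Z_t)]\le\int\nu\le1$. Substitute these bounds in \eqref{eq:derivative}. All other terms are $O_Q(1)$ pointwise, so we may remove their indicators at a cost of $O_Q(\sqrt h)$. We obtain
\begin{align*}
\frac d{dt}\Cor(Z_t)-\E\big[m-X\cdot\nabla\Theta(X)\big]
&\ge\E\big[\Theta(Y)-\Theta(X)-\nabla\Theta(X)\cdot(Y-X)\big]-O_Q(\sqrt h)\\
&\ge\tfrac\alpha2\,\E|Y-X|^2-O_Q(\sqrt h)\\
&\ge\lambda\,\E\,\Gamma(X,Y)-O_Q(\sqrt h),
\end{align*}
using \eqref{eq:gamma} in the last line. Since $Y$ is optimal for $Z_t$ and $\E|Z_t-Z_0|=O_Q(h)$, we have $\E\,\Gamma(X,Y)\ge\Phi(X)-O_Q(h)$.

Now integrate over $t\in[0,s]$ and apply \eqref{eq:cor}. By \eqref{eq:price} and $\PP(X\notin\G)\le\sqrt h$,
\[
\E\pi(X')-\E\pi(X)=s\,\E\big[m-X\cdot\nabla\Theta(X)\big]+O_Q(h^{5/2}).
\]
Subtracting this proves the step.
\end{proof}

\begin{step}
If $c_2$ is large enough, then $\E_\mu\sup_{x\text{ safe}}\Gamma(x,Y)\le\eta$.
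\end{step}

\begin{proof}
Suppose not. The safe set has a countable dense subset, and $\Gamma$ is continuous and bounded on $\Omega\times\Omega$. By monotone convergence, the expectation exceeds $\eta$ already for some finite set of safe points. Let $X_0$ be the first maximizer in this set, as a function of $Y$. Then $\Phi(X_0)>\eta$.

Let $X_0,X_1,\dots,X_T$ be the walk, stopped when it leaves $\G$. Safety gives $\PP(X_k\notin\G)\le\sqrt h$ for all $k\le T$. Choose $c_2$ so that the term $O_Q(\sqrt h)$ in Step~\ref{step:growth} is at most $\lambda\eta/2$. By induction, $\Phi(X_k)\ge\eta+ks\lambda\eta/2$. In particular $\Phi(X_T)\ge\lambda\eta/(4h)$. For large $c_2$, this contradicts $\Phi(X_T)=O_Q(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

We prove both inequalities for each fixed $v_{-i}$, writing $F=F_i$. They then follow by averaging over $v_{-i}$. Let $f$ be the density of $F$ on $\Omega$. Throughout, $c_1$ is sufficiently large.

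\subsubsection{Auxiliary Lemmas}

Since $\gamma$ and $\theta$ are $\Lambda$-Lipschitz,
\begin{equation}\label{eq:shift}
x\in\Omega_{1-\kappa},\ |x'-x|\le\kappa/\Lambda\quad\Longrightarrow\quad x'\in\Omega,\ \ f(x)\le e^\kappa f(x').
\end{equation}

\begin{lem}\label{lem:mu}
We have $F(\Omega_{1-2\kappa})\ge1-5\eta$ and $\mu\le(1+O(\eta))F$. In particular, $\mu$ and $F$ are within $O(\eta)$ in total variation. Moreover, $\mu(\Omega\setminus\Omega_{1-\kappa})=O(e^{-\kappa Q})$ and $\E_\mu U\le\E_Fu+O(\eta)$.
\end{lem}

\begin{proof}
Dilation about $x^0$ gives $F(\Omega_{1-2\kappa})\ge(1-2\kappa)^me^{-2\kappa\Lambda\sqrt m}F(\Omega)\ge1-5\eta$. Smoothing changes the potential by at most $2Q\Lambda\sigma\sqrt m\le\eta$, and $\alpha|x|^2/2\le\eta/2$ on $\Omega$. After normalizing, we get
\[
\mu=f\,e^{-Q(\gamma-1+2\kappa)_++O(\eta)}\quad\text{on }\Omega.
\]
This gives the bounds on $\mu$. Finally, by \eqref{eq:shift},
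\[
\E_\mu U\le\int_{\Omega_{1-\kappa}}(u\1_\Omega)_\sigma\,dF+O(\eta)
\le e^\kappa\,\E_Fu+\PP(\sigma|\xi|>\kappa/\Lambda)+O(\eta)\le\E_Fu+O(\eta).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:implement}
The filter can be run in time $(m\Lambda/\eta)^{O(1)}$ with $|q-q^\circ|\le2\eta$ at every bid. There is $\epsilon_1=(m\Lambda/\eta)^{-O(1)}$ such that auctions within $\ell_{\infty,1}$ distance $\epsilon_1$ have acceptance probabilities within $5\eta$ of each other at every bid.
\end{lem}

\begin{proof}
Suppose that the rule is run with values of $u$, $g$, $U$, $\nabla U$, $H$ and differences of $\Theta$ that have error at most $\epsilon_0$. Couple this run with the ideal one for as long as they agree. The map $H\mapsto H^+$ is $2$-Lipschitz in operator norm, and $H^+\succeq\frac\alpha8I$. So the two proposals differ by $O_Q(\epsilon_0)$ in total variation. For a common proposal in $\Omega$, the logarithms of the ratios in \eqref{eq:metropolis} differ by $O_Q(\epsilon_0/h^2)$, and so do the probabilities of moving. The probabilities of all other coins differ by $O_Q(\epsilon_0)$. The runs thus disagree with probability $O_Q(JT\epsilon_0/h^2)$, which is at most $\eta$ for some inverse-polynomial $\epsilon_0$.

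With $\tilde u=u\1_\Omega$, we have
\[
\nabla\tilde u_\sigma(x)=\sigma^{-1}\E[\tilde u(x+\sigma\xi)\xi],\qquad
\nabla^2\tilde u_\sigma(x)=\sigma^{-2}\E[\tilde u(x+\sigma\xi)(\xi\xi^\top-I)].
\]
These, like $\tilde u_\sigma(x)$ and $\Theta(x')-\Theta(x)$, are means of variables that we can sample and that have variance $O_Q(1)$. By Chebyshev's inequality and a union bound, polynomially many fresh draws make all estimates $\epsilon_0$-accurate except with probability $\eta$. This proves the first claim.

For the second, take $\epsilon_1=\sigma^2\epsilon_0/2$. By \eqref{eq:hermite}, the exact values for one auction are $\epsilon_0$-accurate for the other. So the two ideal filters differ by at most $\eta$.
\end{proof}

Replacing $q$ by $q^\circ$ changes regret and rejection rate by $O(\eta)$. It therefore suffices to analyze the ideal filter. We write $\rej=\E_F[1-q^\circ]$.

\subsubsection{Bound for Regret}

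Let $\mathcal C=\{b:q^\circ(b)>\eta\}$. A report outside $\mathcal C$ yields utility at most $\eta$, so we may assume that $\mathcal C$ is non-empty. A point that is not safe passes the curvature test with probability at most $(1-\sqrt h)^J\le\eta$. Hence every $b\in\mathcal C$ is safe. It also has $\gap(b)\le3\eta$, and so
\[
\ell_b(y)=u(b)+g(b)\cdot(y-b)\le U(y)+\Gamma(b,y)+3\eta\qquad(y\in\Omega).
\]
Let $\psi=\sup_{b\in\mathcal C}\ell_b$, which takes values in $[-1,1]$ on $V_i$. Theorem~\ref{thm:walk} and Lemma~\ref{lem:mu} give
\begin{equation}\label{eq:psi}
\E_F\psi\le\E_\mu\psi+O(\eta)\le\E_\mu U+O(\eta)\le\E_Fu+O(\eta).
\end{equation}

The regret of type $y$ in the filtered auction is at most $\eta+\psi(y)_+-q^\circ(y)u(y)$. If $y\in\mathcal C$, then $\psi(y)\ge u(y)\ge0$, and the regret is at most $\eta+\psi(y)-u(y)+1-q^\circ(y)$. If $y\notin\mathcal C$, then
\[
\psi(y)_+\le\psi(y)-u(y)+2\le\psi(y)-u(y)+2(1-q^\circ(y))+2\eta.
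\]
In both cases, the regret is at most $\psi(y)-u(y)+2(1-q^\circ(y))+3\eta$. Taking expectations and using \eqref{eq:psi} proves (a).

\subsubsection{Bound for the Rejection Rate}

Let $r(y)$ be the local regret of type $y$, and put $\bar r=\E_Fr$ and $\rho=\kappa/(16\Lambda)$. For $x\in\Omega_{1-\kappa}$, define functions on $\R^m$ by
\[
\psi^x(y)=\sup_{|b-x|\le\rho}\Big\{\ell_b(y)-\frac\alpha8|b-y|^2\Big\},\qquad E^x=\psi^x-u\1_\Omega.
\]
Then $\psi^x+\frac\alpha8|\cdot|^2$ is convex. If $b,y\in B(x,\rho)$, then $|b-y|\le1/\Lambda$ and $\Lambda|b-y|^3\le\frac\alpha8|b-y|^2$. Hence
\begin{equation}\label{eq:envelope}
0\le E^x\le r\quad\text{on }B(x,\rho).
\end{equation}
Each function in the supremum has gradient of norm at most $\sqrt m+\rho+|y-x|$ at $y$. So $|\psi^x_\sigma-\psi^x|=O(m\sigma)$ on $B(x,\rho)$, and $|E^x(y)|=O(\sqrt m(1+|y-x|^2))$ everywhere.

\emph{The curvature test.} Call $x$ \emph{clean} if $x\in\Omega_{1-\kappa}$ and $\E[r(x+\sigma\xi)\1\{\sigma|\xi|\le\rho\}]\le\sigma^8$. The event $\sigma|\xi|>\rho$ contributes at most
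\[
O(m)\,\E\big[(1+\sigma^2|\xi|^2)^2(\sigma|\xi|/\rho)^{10}\big]\le\sigma^8
\]
to $\E[E^x(x+\sigma\xi)^2]$. By \eqref{eq:envelope} and $r\le1$, this second moment is at most $2\sigma^8$ at a clean point. By \eqref{eq:hermite}, the value, gradient and Hessian of $E^x_\sigma$ at $x$ then have norm at most $2\sigma^2$. Since
\begin{equation}\label{eq:split}
U=\psi^x_\sigma-E^x_\sigma+\frac\alpha2|\cdot|^2,
\end{equation}
we get $H(x)\succeq(\frac{3\alpha}4-2\sigma^2)I\succeq\frac\alpha2I$. So a toss at a clean point always succeeds.

By Lemma~\ref{lem:mu}, \eqref{eq:shift} and Markov's inequality, the points that are not clean have $\mu$-measure $O(e^{-\kappa Q}+\sigma^{-8}\bar r)$. If the report has law $\mu$, then so does every point of every walk. For a report with law $F$, all these points are therefore clean except with probability
\begin{equation}\label{eq:clean}
O(\eta)+O(JT)\big(e^{-\kappa Q}+\sigma^{-8}\bar r\big).
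\end{equation}
Here $JT=O(Q^{4c_2+1})$ and $\kappa Q\ge\sqrt Q$. As $c_2$ is already fixed, a large $c_1$ makes $JTe^{-\kappa Q}\le\eta$.

\emph{The tangency test.} Let $t=\sqrt\sigma=1/Q\le\rho$. For $x\in\Omega_{1-\kappa}$ and a large absolute constant $c_3$, put
\[
a_j^\pm(x)=u(x\pm te_j)+r(x\pm te_j)-u(x)+c_3mt^2.
\]
Taking $b=x$ in the definition of $\psi^x$ and using \eqref{eq:envelope} gives $\pm tg_j(x)\le a_j^\pm(x)$. Convexity of $\psi^x_\sigma+\frac\alpha8|\cdot|^2$ gives
\[
\pm t\,\partial_j\psi^x_\sigma(x)\le\psi^x_\sigma(x\pm te_j)-\psi^x_\sigma(x)+\alpha t^2/8\le a_j^\pm(x).
\]
Both $g_j(x)$ and $\partial_j\psi^x_\sigma(x)$ thus lie in an interval of length $A_j(x)=(a_j^+(x)+a_j^-(x))/t\ge0$. By \eqref{eq:split}, every clean point satisfies
\begin{equation}\label{eq:gap}
\gap(x)\le\tfrac74\eta+r(x)+\sqrt m\sum_jA_j(x).
\end{equation}
In the first term, $\frac32\eta$ comes from the quadratic in \eqref{eq:split}, and $\frac14\eta$ covers the errors of order $m\sigma$.

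To average $A_j$, use the weight $f_0=f\cdot\clip((1-\kappa-\gamma)/\kappa)$. It equals $f$ on $\Omega_{1-2\kappa}$ and vanishes outside $\Omega_{1-\kappa}$. A change of variables gives
\[
\int\big(u(x+te_j)+u(x-te_j)-2u(x)\big)f_0(x)\,dx
=-\int\big(u(x+te_j)-u(x)\big)\big(f_0(x+te_j)-f_0(x)\big)\,dx.
\]
Wherever the last factor is non-zero, both $x$ and $x+te_j$ lie in $\Omega$. There this factor is $O(\Lambda t/\kappa)\min\{f(x),f(x+te_j)\}$, and the definition of local regret gives
\[
|u(x+te_j)-u(x)|\le2t+r(x)+r(x+te_j).
\]
So the integral is $O((\Lambda t/\kappa)(t+\bar r))$. With \eqref{eq:shift} and $\Lambda t/\kappa\le1$, this yields
\[
\int_{\Omega_{1-2\kappa}}A_j\,dF\le\int A_jf_0=O\big((\Lambda/\kappa+m)t+\bar r/t\big).
\]
By \eqref{eq:gap} and Markov's inequality, the clean points of $\Omega_{1-2\kappa}$ with $\gap>2\eta$ have $F$-measure at most $\eta+O_Q(\bar r)$. The tangency test always passes when $\gap\le2\eta$. Adding \eqref{eq:clean} and the mass outside $\Omega_{1-2\kappa}$ gives $\rej\le O(\eta)+(m\Lambda/\eta)^{O(1)}\bar r$, which is (b). \qed

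\subsection{Proof of Theorem~\ref{thm:main}}

Take $P$ large enough for Theorem~\ref{thm:filter}, and such that $2\eta/P\le\epsilon_1$ in Lemma~\ref{lem:implement}. Choose one member of $\M$ from each ball of a smallest cover of radius $\eta/P$. Every $w\in\M$ is within $2\eta/P$ of a chosen auction. At every profile, the two have total payments within $2\eta/P$, local regrets within $4\eta/P$, and acceptance probabilities within $5\eta$.

For a fixed function $\phi$ with values in $[0,1]$, the Chernoff and Hoeffding bounds show that each of
\[
\E\phi\le2\,\widehat\E\phi+\frac{8\log(1/\delta')}L,\qquad
\E\phi\ge\widehat\E\phi-\sqrt{\frac{\log(1/\delta')}{2L}}
\]
holds with probability at least $1-\delta'$. For each chosen auction, apply the first bound to every $1-q_i$ and $r_i$, and the second to $\sum_ip_i/\min\{n,m\}$. Take a union bound over these $(2n+1)\cN_\infty(\M,\eta/P)$ functions. With probability at least $1-\delta$, all $w\in\M$ and all $i$ then satisfy
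\begin{gather*}
\rej_i(w)\le2\,\widehat{\rej}_i(w)+O(\Delta_L+\eta),\qquad
\loc_i(w)\le2\,\widehat{\loc}_i(w)+O(\Delta_L+\eta/P),\\
\rev(w)\ge\widehat{\rev}(w)-O\big(\min\{n,m\}\sqrt{\Delta_L}+\eta\big).
\end{gather*}
With Theorem~\ref{thm:filter}(b), the first line gives $\rej_i(w)=O(\varepsilon_i(w))$. The regret bound follows from Theorem~\ref{thm:filter}(a). Payments are at most $1$, so $\rev(\bar w)\ge\rev(w)-\sum_i\rej_i(w)$, which gives the revenue bound. \qed

\subsection{Proof of Lemma~\ref{lem:admissible}}

Let $f$ be the upper semicontinuous density. The compact convex set $\Omega'=\{f\ge\eta/2\}$ has mass at least $1-\eta/2$, because the unit cube has volume one. Every one-dimensional marginal has density at most $1/\varsigma$ \citep[Lemma 5.5]{LV07}, so $\Omega'$ has width at least $\varsigma/2$ in every direction. By John's theorem, it contains a ball $B(x^0,a)$ with $a=\varsigma/(4m)$.

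For any $x$, the set $(x+\Omega')/2$ has volume at least $(a/m)^m$, and $f\ge\sqrt{f(x)\eta/2}$ on it. Hence $f\le(2/\eta)(m/a)^{2m}$. So $-\log f$ varies by at most $B=2\log(2/\eta)+2m\log(m/a)$ on $\Omega'$.

Let $t=\eta/(2(m+B))$ and $\Omega=x^0+(1-t)(\Omega'-x^0)$. This set contains $B(x^0,a/2)$, and its $ta$-neighborhood lies in $\Omega'$. The subgradients of $-\log f$ on $\Omega$ therefore have norm at most $B/(ta)$. The supremum of the corresponding supporting affine functions is the required $\theta$. Finally, dilation and log-concavity give $F_i(\Omega)\ge(1-t)^me^{-tB}F_i(\Omega')\ge1-\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

(a) The auction that never allocates has zero regret. Divide the type space into $2^m$ cubes of side $1/(2m)$, and choose one at random. Give away all items for free on the concentric cube of side $1/(4m)$, and allocate nothing elsewhere. This auction has regret at least $1/2-2^{-m}$. Its local regret vanishes outside the chosen cube. A procedure making $k$ evaluations sees a difference between the two auctions with probability at most $k2^{-m}$, so it needs $k\ge2^m/3$.

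(b) We use nearly disjoint bundles, as do \citet{DHN14}. Let $k=\lfloor m/8\rfloor$, and form a bundle by choosing a random item from each of $k$ disjoint blocks of size $8$. Two such bundles share more than $k/4$ items with probability at most $e^{-k/32}$. So there are $N=\lfloor e^{k/64}\rfloor$ bundles $S_j$ with pairwise intersections of size at most $k/4$.

Types have the form $t\1_{S_j}/k$. A \emph{high} type has $t$ drawn uniformly from $[0.9,1]$, and a \emph{low} type has $t$ drawn uniformly from $[0.4,0.5]$. In the first random instance, each $j$ has one type, which is high or low with equal probability. In the second, each $j$ has one type of each kind. In both, the distribution is uniform on the resulting types. The auction sells $S_j$ at price $t$ to a report that equals one of these types, and gives nothing to other reports.

Any other bundle is worth at most $1/4$ to a type, so the first instance has zero regret. In the second, the only profitable deviation is from a high type to its low partner. This is at distance at least $0.4/\sqrt k>1/\Lambda$, so local regret is zero.

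Run the procedure with $L$ samples on a truthful bid. Except with probability $(L+1)^2/N$, these $L+1$ types have distinct indices $j$. In that case they have the same law in the two instances, and the evaluations almost surely miss every other type. The expected revenue loss $\E[t-p]$ in the second instance is thus at most $1/20+(L+1)^2/N$.

Consider a pair of types $t_H,t_L$ in that instance, with payments $p_H,p_L$ in the output auction. By IR, $p_L\le t_L$, and the low type receives at least a fraction $p_L/t_L$ of $S_j$. So the high type can obtain utility at least $0.8p_L$ by deviating, while her truthful utility is at most $t_H-p_H$. Her regret is at least $0.32-(t_L-p_L)-(t_H-p_H)$. The expected regret is therefore at least
\[
0.16-\E[t-p]\ge0.11-(L+1)^2/N.
\]
This is at least $1/10$ when $L\le2^{c'm}$, for a small constant $c'$ and large $m$. \qed

\end{document}
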